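\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand\rr{{\bf r}}
\newcommand\bs{{\bf s}}
\newcommand\bp{{\bf p}}
\newcommand\bq{{\bf q}}
\newcommand\E{\mathbb{E}}
\newcommand\cR{\mathcal{R}}

\begin{document}

\title{A restriction argument for random resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kraj\'{\i}\v{c}ek (LMCS, 2017) used feasible interpolation to bound from below the size of random resolution refutations of the clique-coloring formulas. For $n$ vertices, clique size $\omega$ and $\xi<\omega$ colors, with $\xi^{1/2}\omega\le 8n/\log n$, a refutation with error $\delta<1$ and at most $d$ random clauses needs $(1-d\delta^{1/2})n^{\Omega(\xi^{1/2})}$ clauses. We give a short self-contained proof of this bound by one random restriction. It uses no interpolation, communication protocols or circuit lower bounds.
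\end{abstract}

\section{Introduction}

Assume $n\ge\omega>\xi\ge1$ and write $[n]:=\{1,\dots,n\}$. Let variables $p_{ij}=p_{ji}$ describe a graph on $[n]$, let $q_{ui}$ say that vertex $i$ is the $u$-th member of a clique, and let $r_{iv}$ say that $i$ has color $v$. The unsatisfiable set $Clique_{n,\omega}\cup Color_{n,\xi}$ of \cite{Kra97} consists of the following clauses, where $i\ne j$ range over $[n]$, $u\ne u'$ over $[\omega]$ and $v\ne v'$ over $[\xi]$:
\begin{enumerate}
\item $q_{u1}\vee\dots\vee q_{un}$
\item $\neg q_{ui}\vee\neg q_{u'i}$
\item $\neg q_{ui}\vee\neg q_{u'j}\vee p_{ij}$
\item $r_{i1}\vee\dots\vee r_{i\xi}$
\item $\neg r_{iv}\vee\neg r_{iv'}$
\item $\neg r_{iv}\vee\neg r_{jv}\vee\neg p_{ij}$
\end{enumerate}

Random resolution was introduced by Buss, Ko{\l}odziejczyk and Thapen \cite{BKT}, following a suggestion of Dantchev. A {\em $\delta$-random resolution refutation distribution} of a set of clauses $\Psi$ is a random pair $(\pi_\bs,\Delta_\bs)_\bs$ such that:
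\begin{itemize}
\item $\Delta_\bs$ is a set of clauses and $\pi_\bs$ refutes $\Psi\cup\Delta_\bs$ in resolution,
\item for each truth assignment, the probability that it falsifies a clause of $\Delta_\bs$ is at most $\delta$.
\end{itemize}
It {\em has $k$ clauses} if the longest $\pi_\bs$ does. Our aim is a direct proof of the main theorem of Kraj\'{\i}\v{c}ek \cite{Kra17}. All constants implicit in our asymptotic notation are absolute.

\begin{thm}[\cite{Kra17}]\label{main}
Suppose that $n\ge\omega>\xi\ge1$, $\xi^{1/2}\omega\le 8n/\log n$ and $\delta<1$. If $Clique_{n,\omega}\cup Color_{n,\xi}$ has a $\delta$-random resolution refutation distribution $(\pi_\bs,\Delta_\bs)_\bs$ with $k$ clauses, and $d:=\max_\bs|\Delta_\bs|$, then:
\begin{enumerate}
\item $k\ge(1-d\delta^{1/2})\,n^{\Omega(\xi^{1/2})}$.
\item $k\ge\min\bigl(1/(2\delta^{1/2}),\,n^{\Omega(\xi^{1/2})}\bigr)$.
\end{enumerate}
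\end{thm}

In \cite{Kra17} the first item also assumes $d\delta<1$; without that assumption it is vacuously true. The proof there rests on three substantial results: the construction of dag-like protocols from refutations \cite{Kra97}, the conversion of such protocols into monotone circuits, and the Alon--Boppana lower bound \cite{AB}, whose proof has to be reopened to handle subsets of the two classes of graphs. Interpolation for random resolution was developed further in \cite{Kra18,KO}; see \cite{Pap} for a recent summary. Pudl\'ak and Thapen \cite{PT} use restrictions and a fixing lemma to get lower bounds with constant error for other formulas, including the pigeonhole principle.

The proof below needs none of these results. We fix the graph to be a clique on a random set of vertices, which leaves two instances of the pigeonhole principle, one in $\bq$ and one in $\rr$. We assign to every clause a weight, depending on the restriction, whose expectation is at most $1$. This one estimate is used twice: by Cauchy--Schwarz the random clauses are likely to disappear, and by Markov's inequality a short refutation is likely to have no clause of large weight. A greedy matching argument shows that these two things cannot both happen. The only other tool is the Chernoff bound.

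The closest earlier technique is the restriction used by Atserias, Lauria and Nordstr\"om \cite[Sec.3]{ALN}, after \cite{AMO} (cf.\ also \cite{DR}), for ordinary resolution refutations of a relativized pigeonhole principle. The matching argument is a variant of the standard one for the pigeonhole principle \cite{Hak,BT,BP,Pud}, and passing to a sparse bipartite graph is an idea from \cite{BW}. From \cite{Kra17} we keep the averaging over $\bs$, the plan of paying $\delta^{1/2}$ for each random clause, and the deduction of item 2 from item 1. What we add is the particular restriction and its weight function. They are defined in Section \ref{weights}, and Theorem \ref{main} is proved in Section \ref{bound}.

We remark that avoiding circuits is necessary if one wants an absolute constant in the exponent over the whole stated range. Fix $\xi$, take $\omega=\lfloor n/(\xi^{1/2}\log n)\rfloor$ for large $n$, and split $[n]$ into fewer than $\omega/\xi$ intervals of length $O(\xi^{3/2}\log n)$. Every $\omega$-clique has $\xi+1$ vertices in one interval. Hence a monotone circuit of size $n(\log n)^{O(\xi)}$ separates graphs with an $\omega$-clique from $\xi$-colorable ones. Our proof covers these parameters too.

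\section{Weights of clauses via restrictions}\label{weights}

Consider first a single set $B$ of $m\ge2$ variables, called a {\em block}, and put $g(m):=\lfloor(m/2)^{1/2}\rfloor$. For $\lambda\ge1$, the random restriction $\cR_\lambda$ of $B$ is defined as follows.
\begin{itemize}
\item With probability $1/(2\lambda)$ the block is {\em open}: a uniformly random set of $g(m)$ variables is left {\em free} and the others are set to $0$.
\item Otherwise it is {\em closed}: one uniformly random variable is set to $1$ and the others to $0$.
\end{itemize}
The random {\em completion} of an open block sets, with probability $1/2$, all free variables to $0$. Otherwise it sets one uniformly random free variable to $1$ and the rest to $0$. A closed block is its own completion.

For a clause $C$, let $C_B$ be the subclause formed by its literals over $B$. Given the restriction, the {\em load} $x_B$ is the probability that the completion satisfies $C_B$. Put
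$$
w_B:=\frac{\lambda^{x_B}}{1-x_B}\ \text{ if } x_B<1,\qquad w_B:=0\ \text{ if } x_B=1 .
$$

\begin{lem}\label{block}
For every clause $C$, the expectation of $w_B$ under $\cR_\lambda$ is at most $1$.
\end{lem}

\begin{proof}
Let $\theta$ be the probability that $C_B$ is satisfied, given that $B$ is closed. Then $\E[w_B\mid\text{closed}]=1-\theta$. As closed is $2\lambda-1$ times as likely as open, it suffices to show
$$
\E[w_B\mid\text{open}]\le1+(2\lambda-1)\theta .
$$
So condition on $B$ being open, and write $g:=g(m)$.

Suppose that $C_B$ has no negative literal. Then it consists of $\theta m$ variables, and $2x_B$ is the fraction of the free variables that occur in it. Hence $\E[2x_B]=\theta$. The function $\lambda^x/(1-x)$ is convex on $[0,1/2]$, equals $1$ at $0$ and is at most $2\lambda$ at $1/2$. Thus $w_B\le1+(2\lambda-1)2x_B$, and we take expectations.

Suppose that $C_B$ contains a literal $\neg z$. Then $\theta\ge1-1/m\ge1/2$. We have $w_B=0$ unless $z$ is free, which happens with probability $g/m$. Also $w_B\le2g\lambda$, because each possible completion has probability at least $1/(2g)$. Hence the expectation is at most $2g^2\lambda/m\le\lambda\le1+(2\lambda-1)\theta$.
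\end{proof}

Now return to the clique-coloring clauses and assume $\xi\ge2$. Each vertex $i$ has an {\em $\rr$-block} $\{r_{i1},\dots,r_{i\xi}\}$ and a {\em $\bq$-block} $\{q_{1i},\dots,q_{\omega i}\}$. Define a random restriction $\rho$ in three steps:
\begin{enumerate}
\item Apply $\cR_{n^{1/4}}$ independently to all $\rr$-blocks. Let $K$ be the set of vertices whose $\rr$-block is open.
\item Apply $\cR_1$ independently to the $\bq$-blocks of the vertices in $K$.
\item Set all other $\bq$-variables to $0$. Set $p_{ij}$ to $1$ if $i,j\in K$, and to $0$ otherwise.
\end{enumerate}
Completing all open blocks independently gives a total assignment, the random completion of $\rho$.

Given $\rho$ and a clause $C$, let $\varphi(C)$ be the probability that the completion falsifies $C$. Call $C$ {\em alive} if $\varphi(C)>0$. Let $R(C)$ and $Q(C)$ be the sums of the loads of the blocks from step 1 and step 2, respectively. The {\em weight} of $C$ is
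$$
W(C):=\frac{n^{R(C)/4}}{\varphi(C)}\ \text{ if $C$ is alive},\qquad W(C):=0\ \text{ otherwise}.
$$

\begin{lem}\label{weight}
Every clause $C$ satisfies $\E_\rho[W(C)]\le1$. Whenever $C$ is alive, $W(C)\ge n^{R(C)/4}e^{Q(C)}$.
\end{lem}

\begin{proof}
If $C$ is alive then step 3 satisfies none of its literals, so $\varphi(C)=\prod_B(1-x_B)\le e^{-Q(C)}$, with $B$ ranging over the blocks from steps 1 and 2. This gives the second statement, and it shows that $W(C)\le\prod_Bw_B$ whether or not $C$ is alive. Given step 1, the factors from step 2 are independent, and by Lemma \ref{block} their product has expectation at most $1$. The same applies to the factors from step 1.
\end{proof}

\section{The lower bound}\label{bound}

Let $(\pi_\bs,\Delta_\bs)_\bs$, $k$ and $d$ be as in Theorem \ref{main}. In the next two lemmas we still assume $\xi\ge2$.

\begin{lem}\label{sample}
For some sample $\bs$, the probability over $\rho$ that $\Delta_\bs$ contains an alive clause is at most $d\delta^{1/2}$.
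\end{lem}

\begin{proof}
By averaging, choose $\bs$ so that the random completion of the random $\rho$ falsifies a clause of $\Delta_\bs$ with probability at most $\delta$. Then $\E[\varphi(D)]\le\delta$ for all $D\in\Delta_\bs$. If $D$ is alive then $\varphi(D)W(D)\ge1$. By Cauchy--Schwarz and Lemma \ref{weight},
$$
\Pr[D\text{ is alive}]\ \le\ \E\bigl[(\varphi(D)W(D))^{1/2}\bigr]\ \le\ \bigl(\E[\varphi(D)]\cdot\E[W(D)]\bigr)^{1/2}\ \le\ \delta^{1/2}.
$$
Sum over the at most $d$ clauses $D$.
\end{proof}

From now on $\bs$ is this sample.

\begin{lem}\label{heavy}
Let $L>0$. Suppose that under $\rho$ no clause of $\Delta_\bs$ is alive, and that for each $u\in[\omega]$ at least $L$ of the variables $q_{ui}$ are free. Then $\pi_\bs$ contains an alive clause $C$ with
$$
R(C)\ge\frac{g(\xi)}8\qquad\text{or}\qquad Q(C)\ge\min\Bigl(\frac L8,\ \frac{L^2}{16\,g(\omega)}\Bigr).
$$
\end{lem}

\begin{proof}
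View the free variables as the edges of two disjoint bipartite graphs. In the first, $q_{ui}$ joins the {\em pigeon} $u\in[\omega]$ to the {\em hole} $i$. In the second, $r_{iv}$ joins the pigeon $i\in K$ to the hole $v$. Pigeons have at least $L$ edges in the first graph and $g(\xi)$ edges in the second.

Identify a matching $M$ in the union of the two graphs with the extension of $\rho$ that sets the edges of $M$ to $1$ and the other edges to $0$. This is a possible completion, since $M$ has at most one edge in each block. So any clause falsified by a matching is alive.

Call a pigeon {\em heavy} in a clause $C$ if at least half of its edges occur positively in $C$. A {\em witness} for $C$ is a matching that falsifies $C$ and covers all pigeons heavy in $C$.

\medskip\noindent
{\bf Claim 1:} {\em The empty clause has a witness, and no initial clause has one.}

\smallskip
The empty matching is a witness for the empty clause. The clauses of $\Delta_\bs$ are not alive. Every matching satisfies the clauses of types 2 and 5, as no block has two true variables. It satisfies those of type 3, as $q_{ui}=1$ implies $i\in K$, and those of type 6, as no two vertices of $K$ get the same color. Type 4 clauses with $i\notin K$ are satisfied by $\rho$. Each remaining clause, of type 1 or 4, contains all edges of some pigeon. That pigeon is heavy, and covering it satisfies the clause.

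\medskip
Let $C$ be the first clause of $\pi_\bs$ that has a witness, and let $M$ be an inclusion-minimal witness for it. Then $C$ is alive. By minimality, each edge of $M$ occurs negatively in $C$ or has a pigeon heavy in $C$.

\medskip\noindent
{\bf Claim 2:} {\em For some pigeon $P$, more than half of the holes adjacent to $P$ are covered by $M$.}

\smallskip
By Claim 1, $C$ is not initial. A witness for $C$ also serves for its subclauses, so $C$ is not obtained by weakening. Thus it is obtained by resolving on a variable $z$.

Any matching $M'\supseteq M$ that falsifies $C$ falsifies one of the two premises. As $M'$ is not a witness for that premise, it misses a pigeon that is heavy in the premise but not in $C$. This is only possible if $z$ is an edge and the missed pigeon is the pigeon $P$ of $z$.

Taking $M'=M$, we see that $P$ is not covered by $M$ and is not heavy in $C$. So more than half of its edges $y$ do not occur positively in $C$. The hole of each such $y$ is covered by $M$, since otherwise $M'=M\cup\{y\}$ would be a matching that falsifies $C$ and covers $P$. This proves the claim.

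\medskip
It remains to add up loads. An open block with $g$ free variables has load at least $1/2$ if one of them occurs negatively in $C$, and at least $b/(2g)$ if $b$ of them occur positively.

If $P$ is in the second graph, then $M$ has at least $g(\xi)/2$ edges there. They lie in different $\rr$-blocks, each of load at least $1/4$. Hence $R(C)\ge g(\xi)/8$.

If $P$ is in the first graph, then $M$ has at least $L/2$ edges there, in different $\bq$-blocks. If at least $L/4$ of them occur negatively in $C$, then $Q(C)\ge L/8$. Otherwise at least $L/4$ pigeons of this graph are heavy. Then at least $L^2/8$ free $\bq$-variables occur positively in $C$, and $Q(C)\ge L^2/(16g(\omega))$.
\end{proof}

\bigskip\noindent
{\bf Proof of Theorem \ref{main}}:

\medskip
We first dispose of bounded $\xi$ by showing that always $k\ge n$. The assignment with $\bp=0$, $\bq=0$ and all vertices colored $1$ satisfies all clauses of types 2--6. As $\delta<1$, it also satisfies some $\Delta_{\bs'}$. Pick a true literal in each initial clause of $\pi_{\bs'}$ that is not of type 1. If $k<n$, then for each $u$ some $\neg q_{ui}$ was not picked. Switching these variables to $1$ satisfies all initial clauses of $\pi_{\bs'}$, which is impossible. We may therefore assume that $\xi$, and hence $n$, exceeds a large absolute constant.

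Put $L:=n^{3/4}g(\omega)/(8\omega)=\Theta(n^{3/4}\omega^{-1/2})$. The hypotheses give $n/\omega\ge\xi^{1/2}(\log n)/8$ and $(\xi\omega)^{1/2}\le(\xi^{1/2}\omega)^{2/3}=O(n^{2/3})$. Hence
$$
\frac{L^2}{g(\omega)}=\Theta\bigl((n/\omega)^{3/2}\bigr)=\Omega(\xi^{1/2}\log n)
\qquad\text{and}\qquad
L=\Omega(\xi^{1/2}n^{1/12}).
$$
Also $g(\xi)=\Omega(\xi^{1/2})$. By Lemma \ref{weight} we can thus fix $N=n^{\Omega(\xi^{1/2})}$ such that any clause as in the conclusion of Lemma \ref{heavy} has weight at least $N$, and such that $\omega e^{-L/4}\le1/N$.

By Lemma \ref{heavy}, every $\rho$ falls under one of three events.
\begin{itemize}
\item Some clause of $\Delta_\bs$ is alive. This has probability at most $d\delta^{1/2}$, by Lemma \ref{sample}.
\item Some clause of $\pi_\bs$ has weight at least $N$. This has probability at most $k/N$, by Lemma \ref{weight} and Markov's inequality.
\item For some $u$, fewer than $L$ of the variables $q_{u1},\dots,q_{un}$ are free. For fixed $u$ they are free independently, each with probability $\frac1{2n^{1/4}}\cdot\frac12\cdot\frac{g(\omega)}\omega=2L/n$. The Chernoff bound says that a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. So this event has probability at most $\omega e^{-L/4}\le1/N$.
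\end{itemize}
Therefore $1\le d\delta^{1/2}+(k+1)/N$, and so
$$
k\ \ge\ (1-d\delta^{1/2})\,N/2 .
$$
This is item 1. For item 2, first delete from each set of random clauses those that its refutation does not use, so that $d\le k$. Then either $k\ge1/(2\delta^{1/2})$, or $d\delta^{1/2}<1/2$ and the last inequality gives $k\ge N/4$.
\qed

\end{document}
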